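# Degree–Sparsity Trade-offs in Lifted Polynomial Models of Phase-Coupled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse regression on monomials in the state and in known nonlinear generators becomes cheaper if the library is first cut down to the true degree $d^\star$ of the dynamics, as the recent method KINDy aims to do. We determine what this step can cost when the generators are the sines and cosines of angle differences along the edges of a graph. The true degree of a monomial in these generators is a maximum cut, and it can be close to half the degree of the monomial. Yet, for bounded, continuously distributed i.i.d. state components, approximating a monomial in which each angle occurs boundedly often at a degree lower by $r$ takes $e^{\Omega(r)}$ terms. Hence, for every $\varepsilon>0$, there are one-term dynamics whose accurate models of degree at most $(2-\varepsilon)d^\star$ all have exponentially many terms. Conversely, a sparsest exact model with $s$ terms has degree at most $\rho\,(d^\star+2s^4)$, where $\rho<2$ is the fractional cut-covering number of the graph. The factor $\rho$ is attained on every graph. Finally, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method reliably selects a degree between $d^\star$ and $(17/16-\varepsilon)d^\star$, even for a single monomial observed without noise.

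## 1 Introduction

Sparse identification of nonlinear dynamics (Brunton et al., 2016) writes a vector field as a short combination of candidate functions. If the non-polynomial building blocks of the system, called *generators*, are known, the candidates can be taken to be monomials in the state and the generators. Such models lift to polynomial systems, to which sum-of-squares methods apply (Papachristodoulou and Prajna, 2005). Because the library grows quickly with its degree, Itani and Faulwasser (2026) proposed KINDy, which first selects a degree by kernel ridge regression and then searches for a sparse model of that degree. The target of the first stage is the *true degree* $d^\star$, the least degree of an exact model. Their main theorem states that, under a rank condition and for small noise and regularization, the selected degree is at least $d^\star$.

This guarantees that the library contains an exact model. Two improvements suggest themselves. One would like the library to contain a *sparse* model whenever one exists, and one would like to exclude overestimation too. The first is automatic when the state and the generators are algebraically independent, since the model is then unique. Most physical generators, however, satisfy identities. We study the generators $\sin(x_u-x_v)$ and $\cos(x_u-x_v)$, where $uv$ ranges over the edges of a graph $G$. They arise in power networks and coupled oscillators (Dörfler and Bullo, 2014) and in multi-link pendula.

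For these generators, we show how far both improvements can go. The true degree of a monomial in the generators is a maximum cut (Proposition 1), so that selecting it even approximately is NP-hard (Corollary 1). Our main lower bound says that, if each angle occurs boundedly often in such a monomial and the state components are sampled independently from a bounded law with infinite support, then each unit of degree removed multiplies the lower bound on the number of terms by a constant greater than one, even when a constant relative error is allowed (Theorem 1). Thus an oracle for $d^\star$, even with a safety factor of $2-\varepsilon$, can turn a one-term model into an exponentially large one (Corollary 2). The factor $2$ cannot be increased for models with few terms: up to an additive term that depends only on the number of terms, the required safety factor is exactly the fractional cut-covering number of $G$ (Theorem 2).

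Trade-offs between degree and sparsity are known for sign representations of parity (Basu et al., 2008) and for Nullstellensatz refutations (de Rezende et al., 2021), and short polynomials in ideals are studied by Kahle and Wiersig (2021). We are not aware of earlier such bounds for lifted models. Newton polytopes of the present generators have been used to count equilibria (Chen et al., 2018). Maximum cuts have been linked to the energy of oscillator networks (Steinerberger, 2021) and to degrees modulo an ideal built to encode cuts (Gouveia et al., 2010). Our upper bound uses the Wronskian method of Voloch (1985) and Brownawell and Masser (1986), which Kayal and Saha (2012) and Chattopadhyay et al. (2013) applied to cancellation in sums of products of powers. Their bounds grow with the number of distinct factors, here the number of edges. We add an elimination step that removes this dependence.

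Section 2 fixes the setting. Section 3 computes the true degree of a monomial, and Section 4 states the trade-off. Section 5 gives explicit constants for ring networks, and Section 6 discusses what remains open. The proofs of the theorems and propositions are in the appendix.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $|\mathbf a|$ for the $\ell_1$-norm of a vector, and $|P|$ for the number of monomials of a polynomial $P$. A trigonometric polynomial is a finite sum $h(\mathbf x)=\sum_{\mathbf k\in\mathbb Z^n}\hat h(\mathbf k)e^{\mathrm i\mathbf k^\top\mathbf x}$, and its *frequencies* are the $\mathbf k$ with $\hat h(\mathbf k)\ne0$. The complete graph and the cycle on $n$ vertices are $K_n$ and $C_n$.

## 2 Problem formulation

Consider a system $\dot{\mathbf x}=\mathbf f(\mathbf x)$ on $\mathbb R^n$. Its components are learned separately, so we fix one nonzero component $f$.

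**Assumption 1.** A simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $E\neq\emptyset$ is given. Each edge $e=uv$ has a fixed orientation and an angle $\varphi_e=x_u-x_v$. The component $f$ is a real polynomial in the extended state
$$\mathbf z=\big(\mathbf x,(\sin\varphi_e)_{e\in E},(\cos\varphi_e)_{e\in E}\big). \qquad\square$$

Assumption 1 is in force throughout, except in Remark 3. It is a special case of the setting of Itani and Faulwasser (2026). States that are not angles, such as velocities, are isolated vertices. We use the same letter for a polynomial in $\mathbf z$ and for the function of $\mathbf x$ that it defines. A monomial has the form
$$m=\mathbf x^{\boldsymbol\alpha}\prod_{e\in E}\sin^{b_e}\varphi_e\,\cos^{a_e-b_e}\varphi_e,\qquad \deg m=|\boldsymbol\alpha|+|\mathbf a|, \tag{1}$$
with $0\le b_e\le a_e$. We call $\mathbf a\in\mathbb N^E$ its *weights* and $\ell_u=\sum_{e\ni u}a_e$ its *load* at $u$. The monomial is *trigonometric* if $\boldsymbol\alpha=\mathbf 0$.

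**Definition 1 (Models).** A *model* of $f$ is a polynomial $P\in\mathbb R[\mathbf z]$ that equals $f$ as a function of $\mathbf x$. The *true degree* $d^\star(f)$ is the least degree of a model. A model is *sparsest* if it minimizes $|P|$ among the models of all degrees. $\square$

The functions $\mathbf x^{\boldsymbol\alpha}e^{\mathrm i\mathbf k^\top\mathbf x}$ are linearly independent. Hence $f=\sum_{\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha}f_{\boldsymbol\alpha}$ with unique trigonometric polynomials $f_{\boldsymbol\alpha}$, and in every model the terms with exponent $\boldsymbol\alpha$ add up to $\mathbf x^{\boldsymbol\alpha}f_{\boldsymbol\alpha}$. It follows that
$$d^\star(f)=\max_{f_{\boldsymbol\alpha}\neq0}\big(|\boldsymbol\alpha|+d^\star(f_{\boldsymbol\alpha})\big), \tag{2}$$
and that a model of a trigonometric polynomial remains a model when its non-trigonometric terms are deleted.

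Learned models are only approximate, so we also need a measure of error.

**Assumption 2.** The components $x_1,\dots,x_n$ are sampled independently from a probability measure $\mu$ on $\mathbb R$ whose support is compact and infinite. $\square$

The uniform law on any interval qualifies. With $\|\cdot\|$ the norm of $L^2(\mu^{\otimes n})$, we put
$$\operatorname{err}(P,f)=\|P-f\|/\|f\|.$$
The zero polynomial has error $1$. Normalizing by the standard deviation of $f$, as Itani and Faulwasser (2026) do, can only increase the error.

**Problem statement.** Let $\Theta_d$ be the library of *all* monomials of degree at most $d$. How large must $d$ be, in terms of $d^\star(f)$, for $\Theta_d$ to contain a sparsest model? How many terms does a smaller library force, and can $d^\star(f)$ be found efficiently? Since redundant monomials are kept in $\Theta_d$, our lower bounds hold for every way of removing them.

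## 3 The true degree of a monomial

For $S\subseteq V$, let $\operatorname{cut}_{\mathbf a}(S)$ be the sum of $a_e$ over the edges with exactly one end in $S$, and let $\operatorname{mc}(\mathbf a)=\max_S\operatorname{cut}_{\mathbf a}(S)$.

**Proposition 1 (True degree and maximum cut).** *The monomial (1) has true degree $d^\star(m)=|\boldsymbol\alpha|+\operatorname{mc}(\mathbf a)$. It has a model of this degree with at most $8^{d^\star(m)}$ monomials.* $\square$

A monomial therefore has a model of lower degree exactly when the edges it uses contain an odd cycle. The largest ratio of degree to true degree is
$$\rho(G)=\max_{\mathbf a\in\mathbb N^E\setminus\{\mathbf 0\}}\frac{|\mathbf a|}{\operatorname{mc}(\mathbf a)}. \tag{3}$$
The maximum is attained because it is the value of a bounded linear program with rational data. This value is the *fractional cut-covering number* of $G$. By Šámal (2015, Corollaries 2.2 and 2.3),
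$$1\le\rho(G)<2,\qquad \rho(K_{2q})=2-\frac1q,\qquad \rho(C_{2h+1})=1+\frac1{2h},$$
and $\rho(G)\le 3/2$ for four-colorable graphs, which include all planar networks.

Proposition 1 also limits every method of degree selection. A *degree selector* is a randomized algorithm that receives $G$ and a bound $D$, may evaluate $f$ at rational points to any number of digits, and returns a number $\hat d$. The digits count towards its running time.

**Corollary 1 (Overestimation is unavoidable).** *Fix $\varepsilon>0$. Suppose that a degree selector runs in time polynomial in $n$ and $D$ and that, whenever $f$ is a single monomial of degree at most $D$, it returns with probability at least $2/3$ a value with*
$$d^\star(f)\le\hat d\le(17/16-\varepsilon)\,d^\star(f).$$
*Then $\mathrm{NP}\subseteq\mathrm{BPP}$.* $\square$

To see this, take a graph $H$ on $n$ vertices and run the selector with $G=K_n$, $D=\binom n2$ and $f=\prod_{e\in E(H)}\cos\varphi_e$. Its queries can be answered in polynomial time. By Proposition 1, its output approximates the maximum cut of $H$ within the factor $17/16-\varepsilon$. This task is NP-hard (Håstad, 2001; Trevisan et al., 2000; see Crescenzi et al., 2001, for unweighted graphs).

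The reduction preserves approximation factors exactly. A recent preprint (OpenAI, 2026) reports NP-hardness up to the factor $1.138\ldots$ achieved by Goemans and Williamson (1995), and that result would replace $17/16$ by this constant.

**Remark 1 (Learning these models is easy).** For the same $f$ and $\mathbf x$ uniform on $[0,2\pi]^n$, the angles $\varphi_e$ are pairwise independent modulo $2\pi$. Hence $\cos(2\varphi_e)\log|f|$ has mean $1/2$ for $e\in E(H)$ and mean $0$ otherwise, and its variance is $O(n^4)$. Sample means therefore recover $f$ from polynomially many noise-free samples. On these instances, finding the true degree is hard while finding the sparsest model is easy. $\square$

## 4 Degree versus sparsity

**Libraries that are too small.** Proposition 1 lowers the degree of a monomial by rewriting it with many terms. The next result shows that many terms are necessary, even for a rough approximation and with coefficients of any size.

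**Theorem 1 (Exponential cost of lowering the degree).** *Let Assumption 2 hold and let $L\ge1$ be an integer. There is $c=c(L,\mu)>0$ with the following property. For every graph $G$, every trigonometric monomial $m$ whose loads are at most $L$, every $r>0$, and every $P\in\mathbb R[\mathbf z]$ with $\deg P\le\deg m-r$,*
$$\operatorname{err}(P,m)^2\ \ge\ 1-|P|\,e^{-cr}. \qquad\square$$

The polynomial $P$ may use powers of the states and edges that do not occur in $m$.

**Corollary 2 (No safety factor below 2).** *Let Assumption 2 hold and let $H$ be a non-bipartite graph. There are $c>0$ and an integer $d_0\geq1$, depending only on $H$ and $\mu$, such that every graph containing $p\ge1$ vertex-disjoint copies of $H$ carries a trigonometric monomial $m$ with true degree $d^\star=pd_0$ and degree $\rho(H)d^\star$ for which, for all $\varepsilon>0$,*
$$\deg P\le(\rho(H)-\varepsilon)\,d^\star\quad\text{and}\quad\operatorname{err}(P,m)\le\tfrac12\qquad\Longrightarrow\qquad|P|\ge\tfrac34\,e^{c\varepsilon d^\star}.$$
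*For $H=K_{2q}$, the factor $\rho(H)$ is $2-1/q$.* $\square$

Indeed, choose weights $\mathbf a$ that attain (3) for $H$, and let $m$ be the product of $\prod_e\cos^{a_e}\varphi_e$ over the $p$ copies. Its loads are at most $|\mathbf a|$, and Proposition 1 gives $d^\star=p\operatorname{mc}(\mathbf a)$. Now apply Theorem 1 with $r=\varepsilon d^\star$.

For the disjoint union of the copies, $d^\star$ is proportional to $n$, so the bound is also exponential in the state dimension. By Proposition 1, the number of terms needed at the true degree is $e^{\Theta(d^\star)}$.

Consider any method that selects a degree and then regresses on the corresponding library. If its first stage returns the true degree on these systems, or any degree up to $(\rho(H)-\varepsilon)d^\star$, then its output is either inaccurate or exponentially large. This holds for every sample size, noise level and regression algorithm. It is consistent with the theorem of Itani and Faulwasser (2026), which concerns only the degree, but it shows that no sparsity guarantee follows from that theorem.

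**Libraries that are large enough.** A model with several terms could have a much larger degree than $f$, because its leading parts may cancel. We show that the amount of cancellation is bounded in terms of the number of monomials alone.

**Theorem 2 (Degree of a sparsest model).** *Let $G$ have maximum vertex degree $\Delta$, let $P$ be a sparsest model of $f$, and let $s=|P|$. Then*
$$\deg P\ \le\ \rho(G)\,\big(d^\star(f)+\kappa\big),\qquad \kappa=s(s-1)\min\{\Delta,2s^2\}\le2s^4 .$$
*On every graph $G$, equality holds for some $f$ with $s=1$ and arbitrarily large true degree.* $\square$

When $s^4=o(d^\star)$, the library of degree $(\rho(G)+o(1))d^\star$ thus contains every sparsest model. A disjoint union of copies of $H$ has the same value of $\rho$ as $H$, so Corollary 2 shows that any fixed smaller factor can fail exponentially. In this regime, the optimal safety factor is $1$ for bipartite networks, $3/2$ for planar networks, and $2$ for general networks. The additive term cannot be omitted, even when $\rho(G)=1$.

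**Proposition 2 (The margin grows with the number of terms).** *Let $G$ be a single edge. For every $s\ge2$, there is a function $f$ that has a model with $s$ monomials and whose models with at most $s$ monomials all have degree at least $d^\star(f)+2(s-1)$.* $\square$

**Remark 2 (Reduced libraries).** Suppose that redundant monomials are removed so that, for every $d$, the remaining ones of degree at most $d$ form a basis of the span of $\Theta_d$. Then $f$ has a unique model in the reduced library, and this model has degree $d^\star(f)$. For the functions of Corollary 2, it is exponentially large however high the degree bound is. To benefit from Theorem 2, one must therefore keep monomials that such a reduction discards. $\square$

**Remark 3 (Beyond pairwise coupling).** No constant factor suffices for general trigonometric generators. Split the state into $p$ blocks of $q\ge2$ angles, and take as generators the sines and cosines of all nonzero $\{0,\pm1\}$-combinations within a block. The monomial $\prod_u\cos x_u$ has true degree at most $p$, since on each block it equals $2^{-q}\sum_{\boldsymbol\sigma\in\{\pm1\}^q}\cos(\boldsymbol\sigma^\top\mathbf x)$. Its frequencies are the points of $\{\pm1\}^{pq}$. A trigonometric monomial of degree at most $pq/2$ has fewer than $q$ factors in at least $p/2$ blocks. In such a block, its frequencies lie in a hyperplane, which contains at most half of $\{\pm1\}^q$. Hence every model of degree at most $(q/2)d^\star$ has at least $2^{p/2}$ monomials. $\square$

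## 5 Example: Ring networks

**Setup.** Let $G$ be a disjoint union of cyclically oriented odd cycles, and let $m=\prod_{e\in E}\sin\varphi_e$. On one triangle, the angles sum to zero, and
$$\sin\varphi_1\sin\varphi_2\sin\varphi_3=-\tfrac12\big(\sin\varphi_1\cos\varphi_1+\sin\varphi_2\cos\varphi_2+\sin\varphi_3\cos\varphi_3\big). \tag{4}$$
Thus one monomial of degree three becomes three monomials of degree two.

**Proposition 3 (Explicit trade-offs).** *Let $\mathbf x$ be uniform on $[0,2\pi]^n$, and let $P$ range over the polynomials in the generators alone.*

*(i) If $G=C_{2h+1}$, then $d^\star(m)=2h=\deg m-1$, and every $P$ of degree at most $2h$ satisfies*
$$\operatorname{err}(P,m)^2\ge1-\frac{|P|}{2^h+1}.$$

*(ii) If $G$ consists of $p$ triangles, then $d^\star(m)=2p$, and for all integers $0\le r\le p$ and $0\le T\le3^r$,*
$$\min\big\{\operatorname{err}(P,m)^2:\ \deg P\le3p-r,\ |P|\le T\big\}=1-\frac{T}{3^r}. \qquad\square$$

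**Results.** By (i), a single unit of degree can separate one term from exponentially many. On a ring of 41 oscillators, the library $\Theta_{41}$ contains a one-term model, whereas every model of the true degree $40$ has more than $10^6$ terms. Part (ii) gives an entire trade-off curve, shown in Table 1. These counts for exact models remain valid when powers of the states are allowed, since such terms can be deleted.

*Table 1: Size of the smallest exact model for 20 triangles.*

| Library degree | 60 | 55 | 50 | 45 | 40 (true degree) |
|---|---|---|---|---|---|
| Monomials | 1 | 243 | 59,049 | 14,348,907 | 3,486,784,401 |

## 6 Conclusion

For generators that couple pairs of angles, the least degree and the least number of terms can be exponentially incompatible, and the least degree is NP-hard to approximate within $17/16-\varepsilon$. For models with few terms, sparsity is restored by enlarging the degree by the factor $\rho(G)$, plus an additive margin, and this factor is optimal.

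The lower bounds are worst-case statements about interactions whose order grows with the network. They do not conflict with the good performance of KINDy on the cart-pole. We have not determined the optimal additive margin, which is at least linear and at most quartic in $s$. For a single edge it lies between linear and quadratic, much like the cancellation bound left open by Chattopadhyay et al. (2013).

## Appendix A Proofs

### A.1 Proof of Theorem 1

A monomial of lower degree than $m$ must be deficient at many vertices. We show that it then lies in a subspace that carries an exponentially small share of $\|m\|^2$. The projections onto these subspaces commute, which allows a union bound over the terms of $P$. All $L^2$ spaces are complex, and $\mathbf a$ and $\ell_u$ denote the weights and loads of $m$.

**Step 1 (One variable).** For $1\le\ell\le L$, let $\pi_\ell$ be the orthogonal projection of $L^2(\mu)$ onto the finite-dimensional space
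$$\mathcal H_\ell=\operatorname{span}\{t^je^{\mathrm ikt}:\ j\in\mathbb N,\ k\in\mathbb Z,\ 2j+|k|<\ell\}.$$
The support of $\mu$ has an accumulation point, so a nonzero entire function is nonzero in $L^2(\mu)$. In particular, the functions $t^je^{\mathrm ikt}$ are linearly independent in $L^2(\mu)$.

For $\boldsymbol\gamma\in[0,2\pi]^\ell$, the product $h_{\boldsymbol\gamma}(t)=\prod_{j=1}^\ell\cos(t-\gamma_j)$ has a nonzero coefficient at $e^{\mathrm i\ell t}$, and hence $h_{\boldsymbol\gamma}\notin\mathcal H_\ell$. The ratio $\|\pi_\ell h_{\boldsymbol\gamma}\|^2/\|h_{\boldsymbol\gamma}\|^2$ is continuous in $\boldsymbol\gamma$ and smaller than $1$. By compactness, there is $\eta=\eta(L,\mu)>0$ with
$$\|\pi_\ell h_{\boldsymbol\gamma}\|^2\le e^{-\eta}\|h_{\boldsymbol\gamma}\|^2\qquad\text{for all }1\le\ell\le L\text{ and all }\boldsymbol\gamma. \tag{5}$$

**Step 2 (Independent vertices).** For each $u$ with $\ell_u\ge1$, let $\Pi_u$ act on $L^2(\mu^{\otimes n})$ by applying $\pi_{\ell_u}$ in the variable $x_u$. These are commuting orthogonal projections. For a set $I$ of such vertices, put $\Pi_I=\prod_{u\in I}\Pi_u$. Call $I$ *independent* if no edge with $a_e>0$ has both ends in $I$.

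Let $I$ be independent, and fix the variables outside $I$. Then $m$ is a constant times $\prod_{u\in I}h_u(x_u)$, where $h_u$ is a product of $\ell_u$ shifted cosines. Applying (5) to each factor and integrating over the other variables gives
$$\|\Pi_Im\|^2\le e^{-\eta|I|}\|m\|^2. \tag{6}$$

**Step 3 (Deficient vertices).** Let $m'$ be a monomial of $P$, with state exponents $\alpha_u$ and loads $\ell'_u$. Each edge has two ends, so
$$\sum_{u\in V}(\ell_u-2\alpha_u-\ell_u')=2(\deg m-\deg m')\ge2r.$$
Every summand is at most $L$. Hence at least $2r/L$ vertices satisfy $2\alpha_u+\ell'_u<\ell_u$. At such a vertex, $m'$ is, as a function of $x_u$, a combination of the $x_u^{\alpha_u}e^{\mathrm ikx_u}$ with $|k|\le\ell'_u$. Therefore $\Pi_um'=m'$.

Each vertex meets at most $L$ edges with $a_e>0$. A greedy choice among the deficient vertices thus yields an independent set $I$ with
$$\Pi_Im'=m',\qquad|I|\ge\frac{2r}{L(L+1)}. \tag{7}$$

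**Step 4 (Union bound).** Let $I_1,\dots,I_T$, with $T=|P|$, be the sets obtained in Step 3 for the monomials of $P$. Define the orthogonal projection $\Gamma=\prod_{j=1}^T(\mathrm{Id}-\Pi_{I_j})$. Its factors commute, so (7) gives $\Gamma P=0$. Moreover,
$$\mathrm{Id}-\Gamma=\sum_{j=1}^T\Pi_{I_j}\prod_{l<j}(\mathrm{Id}-\Pi_{I_l})$$
is a sum of orthogonal projections with mutually orthogonal ranges. Consequently,
$$\|m-P\|^2\ge\|\Gamma m\|^2\ge\|m\|^2-\sum_{j=1}^T\|\Pi_{I_j}m\|^2.$$
By (6) and (7), the theorem holds with $c=2\eta/(L(L+1))$. $\blacksquare$

### A.2 Proof of Proposition 1

By (2), we may assume that $m$ is trigonometric.

**Step 1 (Widths and the lower bound).** For $S\subseteq V$ and a nonzero trigonometric polynomial $h$, define the *width*
$$w_S(h)=\max\Big\{\sum_{u\in S}k_u:\ \hat h(\mathbf k)\ne0\Big\}.$$
Trigonometric polynomials form an integral domain. Comparing the parts of maximal width therefore gives $w_S(gh)=w_S(g)+w_S(h)$, and $w_S$ extends to nonzero quotients by $w_S(g/h)=w_S(g)-w_S(h)$.

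Both $\sin\varphi_e$ and $\cos\varphi_e$ have width $1$ if $e$ has exactly one end in $S$, and width $0$ otherwise. Hence, for trigonometric monomials $m$ and nonzero trigonometric polynomials $f$ satisfying Assumption 1,
$$w_S(m)=\operatorname{cut}_{\mathbf a}(S)\le\deg m,\qquad w_S(f)\le d^\star(f). \tag{8}$$
The second statement holds because every frequency of $f$ is a frequency of some trigonometric monomial in a model of least degree. Taking $f=m$ and maximizing over $S$ gives $d^\star(m)\ge\operatorname{mc}(\mathbf a)$.

**Step 2 (Upper bound).** Let $\mathbf B$ be the vertex–edge incidence matrix of the oriented graph, so that $\boldsymbol\varphi=\mathbf B^\top\mathbf x$. Expanding the factors of $m$ shows that it has at most $2^{|\mathbf a|}$ frequencies, each of the form
$$\mathbf k=\mathbf B\boldsymbol\xi,\qquad\boldsymbol\xi\in\mathbb Z^E,\quad|\xi_e|\le a_e. \tag{9}$$
Fix such a $\mathbf k$. Linear programming duality gives
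$$\min\{|\mathbf y|:\ \mathbf B\mathbf y=\mathbf k\}=\max\{\mathbf k^\top\boldsymbol\omega:\ |\omega_u-\omega_v|\le1\text{ for all }uv\in E\},$$
where both problems are feasible. The matrix $[\mathbf B\ \ {-\mathbf B}]$ is totally unimodular, and a feasible primal–dual pair with a totally unimodular matrix and integer data has integer optimal solutions (Schrijver, 1986, Chapter 19). Let $\mathbf y$ and $\boldsymbol\omega$ be such solutions, and let $S=\{u:\omega_u\text{ is odd}\}$. On each edge, $|\omega_u-\omega_v|$ equals $1$ if the edge leaves $S$ and $0$ otherwise. Therefore
$$|\mathbf y|=\boldsymbol\xi^\top\mathbf B^\top\boldsymbol\omega\le\sum_{e=uv}a_e|\omega_u-\omega_v|=\operatorname{cut}_{\mathbf a}(S)\le\operatorname{mc}(\mathbf a).$$
It follows that
$$e^{\mathrm i\mathbf k^\top\mathbf x}=\prod_{e\in E}\big(\cos\varphi_e+\mathrm i\operatorname{sgn}(y_e)\sin\varphi_e\big)^{|y_e|}$$
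is a complex polynomial in the generators of degree at most $\operatorname{mc}(\mathbf a)$, with at most $2^{\operatorname{mc}(\mathbf a)}$ terms.

Summing over the frequencies and taking real parts of the coefficients gives a model of degree at most $\operatorname{mc}(\mathbf a)$, with at most $2^{|\mathbf a|+\operatorname{mc}(\mathbf a)}$ terms. A uniformly random cut has mean weight $|\mathbf a|/2$. Hence $|\mathbf a|\le2\operatorname{mc}(\mathbf a)$, which gives the stated count. $\blacksquare$

### A.3 Proof of Theorem 2

We use the widths of Appendix A.2 and the following classical criterion (Bostan and Dumas, 2010, Theorem 3). If $m_1,\dots,m_s$ are linearly independent power series in several variables over a field of characteristic zero, then there are multi-indices $\boldsymbol\beta_1,\dots,\boldsymbol\beta_s$ with $|\boldsymbol\beta_i|\le i-1$ such that
$$W=\det\big(\partial^{\boldsymbol\beta_i}m_j\big)_{i,j=1}^s\ne0 .$$

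In Steps 1 to 4, let $f=\sum_{j=1}^s\lambda_jm_j$, where the $m_j$ are linearly independent trigonometric monomials and all $\lambda_j\ne0$. We prove that
$$w_S(m_j)\le w_S(f)+\kappa\qquad\text{for all }j\text{ and all }S\subseteq V. \tag{10}$$
Choose $W$ as above, and put
$$R=\frac{W}{m_1\cdots m_s},\qquad J=\binom s2,\qquad J_u=\sum_{i=1}^s\beta_{i,u},\qquad U=\{u:J_u>0\}.$$
Then $\sum_uJ_u\le J$ and $|U|\le J$.

**Step 1 (Form of $R$).** Let $\tau_e=\tan\varphi_e$, and write $\boldsymbol\tau^{\boldsymbol\nu}=\prod_e\tau_e^{\nu_e}$ for $\boldsymbol\nu\in\mathbb Z^E$. The function $\boldsymbol\tau^{\boldsymbol\nu}m_j$ is a product of integer powers of the generators. Its logarithmic derivative with respect to $x_u$ is thus a real linear combination of the $\tau_e^{\pm1}$ with $e\ni u$. In each resulting term, one differentiation in $x_u$ changes one exponent $\nu_e$, with $e\ni u$, by $\pm1$.

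Expanding $R=\det(\partial^{\boldsymbol\beta_i}m_j/m_j)$ now shows that $R$ is a real linear combination of terms $\boldsymbol\tau^{\boldsymbol\nu}$ with
$$|\boldsymbol\nu|\le J,\qquad|\nu_{uv}|\le J_u+J_v\quad\text{for all }uv\in E. \tag{11}$$
In particular, only edges that meet $U$ occur.

**Step 2 (Reduction to the width of $R$).** Replacing $m_j$ by $f$ in the determinant turns $W$ into $\lambda_jW$. Differentiation creates no new frequencies, so
$$w_S(W)\le w_S(f)+\sum_{l\ne j}w_S(m_l).$$
Equivalently, $w_S(m_j)\le w_S(f)-w_S(R)$. It remains to show that $w_S(R)\ge-\kappa$.

**Step 3 (Bound in terms of $\Delta$).** Let
$$Q=\prod_{e=uv\in E}(\sin\varphi_e\cos\varphi_e)^{J_u+J_v}.$$
Its degree is $2\sum_{uv\in E}(J_u+J_v)\le2J\Delta$. By (11), $QR$ is a nonzero real trigonometric polynomial. Its frequencies are symmetric about the origin, so $w_S(QR)\ge0$. Hence
$$w_S(R)\ge-w_S(Q)\ge-2J\Delta=-s(s-1)\Delta.$$

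**Step 4 (Elimination of all but $2J$ vertices).** Introduce the algebraically independent variables $t_u=e^{-2\mathrm ix_u}$ for $u\in S$ and $t_u=e^{2\mathrm ix_u}$ for $u\notin S$. For an edge $e=uv$,
$$\tau_e=\pm\mathrm i\,\frac{t_u-t_v}{t_u+t_v}\quad\text{if }e\text{ does not leave }S,\qquad\tau_e=\pm\mathrm i\,\frac{1-t_ut_v}{1+t_ut_v}\quad\text{if }e\text{ leaves }S.$$
By Step 1, we can write $R=A/F$ with polynomials $A$ and $F$ in $\mathbf t$. Here $F$ is a product of factors $t_u\pm t_v$ for edges of the first kind and $1\pm t_ut_v$ for edges of the second kind, and in every factor we may take $u\in U$.

For $Y\subseteq V\setminus U$, let the subscript $Y$ denote the substitution $t_v=0$ for all $v\notin U\cup Y$. Each factor of $F$ either stays unchanged, or turns from $t_u\pm t_v$ into $t_u$, or turns from $1\pm t_ut_v$ into $1$. None of these changes its width, since $w_S(t_u)=w_S(t_v)$ for the first kind of edge and $w_S(t_ut_v)=-2$ for the second. Thus $F_Y\neq0$ and $w_S(F_Y)=w_S(F)$. The substitution only deletes terms of $A$. Therefore
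$$w_S(R)\ge w_S(R_Y)\qquad\text{whenever }R_Y\ne0. \tag{12}$$

Since $R_{V\setminus U}=R\ne0$, we can choose an inclusion-minimal $Y$ with $R_Y\ne0$. By minimality,
$$R_Y=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}R_{Y'}.$$
By (11), each term $\boldsymbol\tau^{\boldsymbol\nu}$ of $R$ involves at most $J$ vertices outside $U$. If $|Y|>J$, each term misses some $v\in Y$, and its contributions from $Y'$ and $Y'\cup\{v\}$ cancel for every $Y'\subseteq Y\setminus\{v\}$. This would give $R_Y=0$. Hence $|Y|\le J$ and $|U\cup Y|\le2J$.

The substitution replaces $\tau_e$ by $\pm\mathrm i$ on every occurring edge that is not contained in $U\cup Y$. So $R_Y$ is a complex linear combination of terms that satisfy (11) and use only edges inside $U\cup Y$. Let $Q'$ be the product of Step 3 restricted to these edges. Each vertex meets at most $2J$ of them, so $\deg Q'\le4J^2$.

Now $Q'R_Y$ is a nonzero complex combination of trigonometric monomials of degree $\deg Q'$. All its frequencies satisfy $\sum_{u\in S}k_u\ge-\deg Q'$. Together with (12), this gives
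$$w_S(R)\ge w_S(Q'R_Y)-w_S(Q')\ge-8J^2\ge-s(s-1)\cdot2s^2.$$
Steps 2 to 4 prove (10).

**Step 5 (Conclusion).** Let $P$ be a sparsest model of a general $f$. Its monomials are linearly independent as functions, since otherwise one could be eliminated. Take one of them, with state exponents $\boldsymbol\alpha$ and weights $\mathbf a$. The terms of $P$ with this $\boldsymbol\alpha$ express $f_{\boldsymbol\alpha}\ne0$ through at most $s$ linearly independent trigonometric monomials. Since $\kappa$ increases with $s$, (10) and (8) give $\operatorname{mc}(\mathbf a)\le d^\star(f_{\boldsymbol\alpha})+\kappa$. By (3), (2) and $\rho(G)\ge1$,
$$|\boldsymbol\alpha|+|\mathbf a|\le|\boldsymbol\alpha|+\rho(G)\big(d^\star(f_{\boldsymbol\alpha})+\kappa\big)\le\rho(G)\big(d^\star(f)+\kappa\big).$$

For the case of equality, let $f=\prod_e\cos^{a_e}\varphi_e$, where $\mathbf a$ is any positive integer multiple of a maximizer in (3). Then $s=1$, $\kappa=0$, and $|\mathbf a|=\rho(G)d^\star(f)$ by Proposition 1. Every one-term model of $f$ is trigonometric and, by (8), has degree $\frac12\sum_uw_{\{u\}}(f)=|\mathbf a|$. $\blacksquare$

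### A.4 Proof of Proposition 2

Let $\varphi$ be the angle of the edge, let $q=2s^2$, and put
$$f=\big(\sin^{2q}\varphi-(-1)^q\cos^{2q}\varphi\big)^{s-1}.$$
The base equals $\sin^{2q}\varphi-(\sin^2\varphi-1)^q$, which is a polynomial of degree $2q-2$ in $\sin\varphi$. Thus $d^\star(f)\le2q(s-1)-2(s-1)$. The binomial theorem gives a model with the $s$ monomials
$$M_j=\sin^{2qj}\varphi\,\cos^{2q(s-1-j)}\varphi,\qquad j=0,\dots,s-1.$$

Suppose that $f$ has a model $P$ with $|P|\le s$ and $\deg P<2q(s-1)$. We may assume that its monomials are trigonometric. The identity $f=P$ expresses $M_0$ as a linear combination of $M_1,\dots,M_{s-1}$ and the monomials of $P$. Choose such an expression $M_0=\sum_{l=1}^t\lambda_lm_l$ with $t\le2s-1$ minimal. Then the $m_l$ are linearly independent and all $\lambda_l\ne0$. By Proposition 1, $d^\star(M_0)=2q(s-1)>\deg P$, so the expression must use some $M_j$ with $j\ge1$. Say $m_1=M_j$.

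Form $R\ne0$ from $m_1,\dots,m_t$ as in Appendix A.3, and form $R'$ from $M_0,m_2,\dots,m_t$ with the same multi-indices. Linearity of the determinant gives $M_0R'=\lambda_1M_jR$, that is,
$$R'=\lambda_1\tan^{2qj}\varphi\cdot R.$$
By Step 1 of Appendix A.3, both $R$ and $R'$ are Laurent polynomials in $\tan\varphi$ whose exponents are at most $\binom t2$ in absolute value. Hence $2qj\le t(t-1)<4s^2=2q$, a contradiction. $\blacksquare$

### A.5 Proof of Proposition 3

The true degrees follow from Proposition 1.

*(i) One ring.* Let $n=2h+1$. For a cyclically oriented cycle, the kernel of $\mathbf B$ is spanned by the all-ones vector $\mathbf 1$. In the expansion
$$m=(2\mathrm i)^{-n}\sum_{\boldsymbol\sigma\in\{\pm1\}^E}\Big(\prod_e\sigma_e\Big)e^{\mathrm i(\mathbf B\boldsymbol\sigma)^\top\mathbf x},$$
the only two sign vectors with the same frequency are therefore $\pm\mathbf 1$. Their terms cancel because $n$ is odd. Thus $m$ has $2^n-2$ frequencies, and their coefficients have equal modulus.

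Let $m'$ be a trigonometric monomial whose weights satisfy $|\mathbf a'|\le2h$. By (9), a frequency shared by $m$ and $m'$ has the form $\mathbf B\boldsymbol\sigma=\mathbf B\boldsymbol\xi$, with $\boldsymbol\sigma$ non-constant and $|\xi_e|\le a'_e$. Then $\boldsymbol\xi=\boldsymbol\sigma+t\mathbf 1$ for some $t$. At least one edge has $a'_e=0$, which forces $t=\pm1$. Hence $\boldsymbol\xi$ is $\pm2$ times the indicator vector of a nonempty subset of $\{e:a'_e\ge2\}$.

This set has at most $h$ elements, so $m'$ shares at most the fraction
$$\frac{2(2^h-1)}{2^{2h+1}-2}=\frac1{2^h+1}$$
of the frequencies of $m$. It shares none if $|\mathbf a'|\le1$. The polynomial $P$ therefore misses at least the fraction $1-|P|/(2^h+1)$ of the frequencies of $m$, and Parseval's identity gives the claim.

*(ii) Triangles.* The frequency set of a trigonometric monomial is the Cartesian product of its frequency sets on the $p$ triangles. The nonzero coefficients of $m$ again have equal modulus. Let $m'$ have degree at most $3p-r$ and share a frequency with $m$. By the argument for (i), it has degree at least $2$ on every triangle. It must then have degree exactly $2$ on at least $r$ triangles, and on each of these it shares at most one third of the frequencies. So $m'$ shares at most the fraction $3^{-r}$ in total, and Parseval's identity gives the lower bound.

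For equality, apply (4) to $r$ of the triangles. This writes $m$ as a sum of $3^r$ terms of degree $3p-r$. These terms have equal norms and pairwise disjoint frequency sets. Keeping any $T$ of them gives squared error $1-T/3^r$. $\blacksquare$
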